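# Exact Error Limits for Reinforcement Learning with Lookahead and Unbiased Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a discounted Markov decision process can be solved from simulated returns of $H$-step lookahead policies, when the rule for fitting and averaging the returns is arbitrary. Let $\alpha$ be the discount factor and $\delta$ the function approximation error. For $H\ge2$, the smallest worst-case error achievable with polynomially many policy evaluations is exactly $\delta+\alpha^H\delta/((1-\alpha)(1-\alpha^H))$. Any improvement requires a number of evaluations that is exponential in the number of features. For $H=1$, the smallest error is $\delta/(1-\alpha)$, and we give an algorithm that approaches it. Thus a second step of lookahead increases the best achievable error by a factor of order $1/(1-\alpha)$.

## I. Introduction

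This paper concerns the limits of simulation-based policy iteration for Markov decision processes (MDPs). In such a method, a value estimate defines a lookahead policy. The policy is simulated from a few states, and the resulting discounted costs, or returns, are used to form the next estimate.

Winnicki and Srikant [1] analyze two methods of this type. Both fit linear features to unbiased returns, one by least squares and one by gradient descent, and both average the fits with diminishing stepsizes. For lookahead depth $H\ge2$, their guarantee can be rearranged as

$$
\limsup_{k\to\infty}\|V_k-J^*\|_\infty\le \delta_2+\frac{2\alpha^{H-1}\delta_2}{(1-\alpha)(1-\alpha^{H-1})}+\frac{(1+\alpha)\alpha^{H-1}}{(1-\alpha)^2(1-\alpha^{H-1})}, \tag{1}
$$

where $\delta_2$ is the largest error made in fitting the value function of a policy. They propose deeper lookahead as a way to compensate for poor features. They also suggest varying the gradient schedule, the function approximator and the evaluation states.

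We ask how much can be gained by changes of this kind. We keep the lookahead and the simulation, and allow any rule for producing the next estimate. The answer is expressed through

$$
L_1=\frac{2\alpha\delta}{1-\alpha},\qquad L_H=\frac{2\alpha^H\delta}{(1-\alpha)(1-\alpha^H)}\quad(H\ge2), \tag{2}
$$

where $\delta\le(1-\alpha)/4$ is a known bound on $\delta_2$. The paper makes the following contributions.

- **An exact limit.** With polynomially many policy evaluations, the optimal worst-case error in estimating $J^*$ is $\delta+L_H/2$, and the optimal worst-case policy loss is $L_H$ (Corollary 1). The lower bound holds even without noise. Hence the first two terms of (1) are within a factor $4/\alpha$ of what any such rule can achieve, while the best rule does not need the third term.

- **A separation between greedy and lookahead policies.** For $H=1$ we give an algorithm whose error is linear in the horizon $1/(1-\alpha)$. A depth $H\ge2$ is therefore strictly worse than depth one exactly when $\alpha^{H-1}+\alpha^H>1$. For $\alpha=0.99$, the optimal error is $100\delta$ at depth one and about $4926\delta$ at depth two. It stays above $100\delta$ until depth $70$.

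- **Richer simulation data.** The same lower bound holds when the evaluation states are chosen adaptively. If the value estimates are bounded, the bound on the policy loss also holds, up to a factor $H/(H+1)$, for algorithms that see entire trajectories from the fixed evaluation states. This last result needs only two actions.

We turn to related work. The averaging scheme of [1] extends that of Tsitsiklis [2], and further upper bounds with lookahead appear in [3], [4]. For $H\ge2$, the upper bound $L_H$ on the policy loss is known: see Efroni, Dalal, Scherrer and Mannor [5, Theorem 4] and Bertsekas [6]. Our contribution in that case is to show that no efficient use of the returns improves on it.

The earlier negative results closest to ours concern particular algorithms. Bertsekas and Tsitsiklis [7] show that greedy approximate policy iteration can lose order $\delta/(1-\alpha)^2$. With lookahead, soft policy updates need not be improving [8], and partial evaluation need not be a contraction [5]. Such examples leave room for a better algorithm. For greedy policies, a loss of order $\delta/(1-\alpha)$ is in fact achievable with nonstationary policies [9], or with state-by-state switching based on action values [10]. Our algorithm for $H=1$ uses neither, and appears to be new.

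Lower bounds for all algorithms are proved in [10]–[12]. They show that, with $d$ features, the best possible approximation error can be amplified by about $\sqrt d$. That effect is already included in $\delta_2$, and the amplification studied here comes on top of it. We borrow the nearly orthogonal features of [11], [12] in Theorem 2, and we use potential-based cost shaping [13] throughout. It is well known that longer lookahead can give a worse policy for a fixed terminal cost [6]. In our examples, exponentially many queries are needed to find any terminal cost that avoids the problem.

## II. Preliminaries

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P_{ij}(u)$, expected costs $g(i,u)$, and discount factor $\alpha\in(0,1)$.

**Assumption 1.** All costs lie in $[0,1]$. ⋄

For a policy $\mu:\mathcal S\to\mathcal A$, let $T_\mu J=g_\mu+\alpha P_\mu J$, and let $TJ=\min_\mu T_\mu J$. The fixed points of these operators are $J^\mu$ and $J^*$. We write $e$ for the all-ones vector and $\|\cdot\|$ for the maximum norm and its induced matrix norm. Inequalities, powers and positive parts of vectors are componentwise. Both operators are monotone, and adding $ce$ to the argument adds $\alpha ce$ to the result. Iterating them gives

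$$
TV\ge V-ce\ \Rightarrow\ J^*\ge V-\frac{c}{1-\alpha}e,\qquad
T_\mu V\le V+ce\ \Rightarrow\ J^\mu\le T_\mu V+\frac{\alpha c}{1-\alpha}e. \tag{3}
$$

Fix a depth $H\ge1$. The *lookahead policy* $\mu[V]$ satisfies $T_{\mu[V]}T^{H-1}V=T^HV$, with ties resolved toward the lowest-numbered action. It takes the first action of an optimal $H$-step plan with terminal cost $V$.

Let $\Phi\in\mathbb R^{|\mathcal S|\times d}$ be a feature matrix and $\mathcal D\subseteq\mathcal S$ a set of evaluation states. A subscript $\mathcal D$ denotes restriction to the rows in $\mathcal D$. As in [1], define

$$
\mathcal MJ=\Phi(\Phi_{\mathcal D}^\top\Phi_{\mathcal D})^{-1}\Phi_{\mathcal D}^\top J_{\mathcal D},\qquad \delta_2=\max_\mu\|\mathcal MJ^\mu-J^\mu\|.
$$

**Assumption 2.** The matrix $\Phi_{\mathcal D}$ has rank $d$, and $\delta_2\le\delta$. ⋄

A *return-based algorithm* knows $\mathcal S,\mathcal A,\alpha,H,\delta,\Phi$ and $\mathcal D$, and makes at most $K$ queries. In query $k$ it submits any $V_k\in\mathbb R^{\mathcal S}$ and receives

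$$
J^{\mu[V_k]}(i)+w_k(i),\qquad i\in\mathcal D,
$$

where $w_k$ is noise. It then outputs an estimate $\hat V$ and a vector $V_{\rm out}$, which defines the policy $\hat\mu=\mu[V_{\rm out}]$. Each choice may be any randomized function of the history. We define

$$
\text{value error}=\mathbb E\|\hat V-J^*\|,\qquad \text{loss}=\max_i\mathbb E\big[J^{\hat\mu}(i)-J^*(i)\big].
$$

The submitted vectors need not lie in the range of $\Phi$, and there is no limit on memory or computation. The class thus contains both algorithms of [1], together with variants that use other stepsizes, momentum, replay or nonlinear regression. The model is accessed only through the queries. Algorithms that change the depth, select their own actions, or reuse values computed inside the search, as in [5], are outside the class.

## III. Lower Bounds for Return-Based Algorithms

In this section $w_k=0$, and $\epsilon\in(0,1)$ is fixed. The following condition keeps the costs of our examples in $[0,1]$.

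**Assumption 3.** $0<\delta\le(1-\alpha)/4$. ⋄

In each example, certain actions are marked *go* and earn a bonus $G$. Postponing the bonus by one step loses only $(1-\alpha)G$. When $H\ge2$, an error of this size in the terminal cost can make the best plan wait once and then go. Since the plan is recomputed at every step, the policy waits forever. We arrange that its returns carry no information about how to correct the error.

Each MDP is specified by its transitions, its go actions and a vector $\psi$ with $\|\psi\|\le\delta$. The costs are

$$
g(i,u)=\frac12+\psi(i)-\alpha\sum_jP_{ij}(u)\psi(j)-G\,\mathbf 1\{u\text{ is go at }i\},\qquad G=(1-\epsilon)(1-\alpha^H)L_H. \tag{4}
$$

Since $G\le2\alpha\delta/(1-\alpha)$, we have $|g(i,u)-\frac12|\le2\delta+G\le2\delta/(1-\alpha)\le\frac12$. So Assumption 1 holds.

The terms in $\psi$ telescope along a trajectory $i_0,i_1,\dots$. Up to a constant depending only on $i_0$, the cost of an $H$-step plan with terminal cost $V$ equals its *score*

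$$
\mathbb E\Big[-G\sum_{t<H}\alpha^t\mathbf 1\{\text{go at time }t\}+\alpha^H(V-\psi)(i_H)\Big].
$$

Similarly, with $b=1/(2(1-\alpha))$,

$$
J^\mu=be+\psi-GN^\mu, \tag{5}
$$

where $N^\mu(i)$ is the expected discounted number of go actions taken from $i$. We call $V$ *useful* if $\mu[V]$ selects a go action at some state. If $V$ is not useful, then $J^{\mu[V]}=be+\psi$.

We always take $\Phi_{\mathcal D}=I$, so that $d=|\mathcal D|$ and $\mathcal MJ=J$ on $\mathcal D$. Choosing the features of a state $i\notin\mathcal D$ then amounts to prescribing $(\mathcal MJ)(i)$ as a linear function of $J_{\mathcal D}$. In every example, $\mathcal Me=e$ and $\psi=0$ on $\mathcal D$. Therefore

$$
\mathcal MJ^\mu-J^\mu=-\psi-G(\mathcal MN^\mu-N^\mu). \tag{6}
$$

We now define the main example. Let $X$ be a finite set, let $R$ be a nonempty proper subset, and put $Q=X\setminus R$. The MDP $M_R$ has the states in $X$, an absorbing state $z$ and, if $H\ge3$, corridor states $c_1,\dots,c_{H-2}$. We will later add *probe* states, which no transition enters. Set $\psi=-\delta$ on $R$, $\psi=\delta$ on $Q$, and $\psi=0$ elsewhere.

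A state in $Q$ moves to a uniformly random state in $R$. A state in $R$ has, for each $x\in R$, a waiting action that moves to $x$. Its remaining actions depend on $H$:

- If $H=1$, it has a waiting action leading to each state of $Q$, and one go action leading to a uniformly random state of $R$.
- If $H=2$, it has a go action leading to each state of $Q$.
- If $H\ge3$, it has one go action, leading to $c_1$. The corridor is traversed in order, and $c_{H-2}$ has an unmarked action leading to each state of $Q$.

Actions are duplicated so that every state has $|X|+1$ of them. In all three cases, a go action returns the process to $R$ after exactly $H$ steps, at a uniformly random state. Hence $N^\mu\le e/(1-\alpha^H)$, with equality on $R$ for a policy that always goes. By (5),

$$
J^*(x)=b-\delta-(1-\epsilon)L_H,\qquad x\in R. \tag{7}
$$

Two lemmas prepare for the main theorem. The first shows that useful vectors are hard to guess, however large their entries are.

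**Lemma 1.** *Fix $V$, and let $R$ be a uniformly random subset of $X$ of size $r$, where $1\le r<|X|$. Then $V$ is useful in $M_R$ with probability at most $(r/|X|)^{\ell}$, where $\ell=\lceil\epsilon(1-\alpha)r\rceil$.*

*Proof.* Let $\bar v$ be the mean of $V$ on $R$, and let $v_R$ and $v_Q$ be its minima on $R$ and $Q$. Every plan that begins with a go action has score $-G+\alpha^H(\bar v+\delta)$. If $V$ is useful, this score is minimal. We compare it with the scores of two other plans.

The first plan ends at a minimizer of $V$ on $Q$. For $H\ge2$ it waits once and then goes, with score $-\alpha G+\alpha^H(v_Q-\delta)$. For $H=1$ it moves there directly, with score $\alpha(v_Q-\delta)$. In both cases, substituting the value of $G$ gives

$$
v_Q-\bar v\ge2\epsilon\delta. \tag{8}
$$

The second plan waits $H$ times and ends at a minimizer of $V$ on $R$. Its score is $\alpha^H(v_R+\delta)$, so

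$$
\bar v-v_R\le\frac{G}{\alpha^H}\le\frac{2(1-\epsilon)\delta}{1-\alpha}. \tag{9}
$$

Let $\lambda$ be the fraction of states $x\in R$ with $V(x)<v_Q$. Averaging $V-\bar v$ over $R$ and using (8) and (9), we get

$$
0\ge-\lambda\frac{2(1-\epsilon)\delta}{1-\alpha}+(1-\lambda)2\epsilon\delta\ \ge\ 2\epsilon\delta-\frac{2\lambda\delta}{1-\alpha}.
$$

Thus $\lambda\ge\epsilon(1-\alpha)$, and at least $\ell$ states of $R$ have values strictly below $v_Q$.

Sort $X$ by increasing $V$, breaking ties in a fixed order. This ordering does not depend on $R$, and its first $\ell$ states must all belong to $R$. That event has probability $\prod_{j=0}^{\ell-1}(r-j)/(|X|-j)\le(r/|X|)^\ell$. ∎

The second lemma is a standard indistinguishability argument. It applies to any type of query that includes a submitted vector.

**Lemma 2.** *Let $M_0$ be an MDP with optimal value $J_0^*$ and deterministic responses to queries. Let $M$ be drawn from a finite family of MDPs of the form (4), with the same $\mathcal S,\mathcal A,\Phi,\mathcal D$ as $M_0$. Suppose that:*

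1. *Every member satisfies $\|be+\psi-J^*\|\ge L$ and $\|J^*-J_0^*\|\ge\Delta$.*
2. *For each fixed query, with probability at least $1-\epsilon/(K+1)$ over $M$, the submitted vector is not useful and the response is surely the same as in $M_0$.*

*Then every algorithm with $K$ queries has loss at least $(1-\epsilon)L$ on some member. Its value error is at least $(1-\epsilon)\Delta/2$ on that member or on $M_0$.*

*Proof.* Fix the random seed and run the algorithm on $M_0$, treating $V_{\rm out}$ as one further query. By a union bound, all these queries have both properties in condition 2 with probability at least $1-\epsilon$ over $M$. By averaging, there is a member for which this happens with probability at least $1-\epsilon$ over the seed.

For such a seed, induction on the queries shows that the runs on this member and on $M_0$ coincide. In particular $J^{\hat\mu}=be+\psi$. Since $J^{\hat\mu}\ge J^*$ for all other seeds, the loss bound follows. The coinciding runs also output the same $\hat V$, and $\|\hat V-J^*\|+\|\hat V-J_0^*\|\ge\Delta$. Taking expectations gives the second claim. ∎

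**Theorem 1.** *Let $H\ge1$ and $n\ge1$, and let Assumption 3 hold. There is a family of MDPs satisfying Assumptions 1 and 2, with common $\Phi$ and $\mathcal D$ and*

$$
d\le2n+H,\qquad|\mathcal S|\le2d,\qquad|\mathcal A|\le d,\qquad\|\mathcal M\|\le2/\alpha,
$$

*with the following property. Every return-based algorithm with $K+1\le\epsilon\,2^{\epsilon(1-\alpha)n}$ has, in the worst case over the family,*

$$
\text{loss}\ge(1-\epsilon)^2L_H,\qquad\text{value error}\ge(1-\epsilon)^2\Big(\delta+\frac{L_H}2\Big).
$$

*Proof.* Take $|X|=2n$, and let $R$ be a uniformly random subset of size $n$. For each $x\in X$, add a probe $x'$ that moves to $x$. Let $\mathcal D=\mathcal S\setminus X$, and prescribe

$$
(\mathcal MJ)(x)=\frac{J(x')-(1-\alpha)J(z)}{\alpha},\qquad x\in X.
$$

These features do not depend on $R$, and the stated size bounds hold. For every policy, $N^\mu(x')=\alpha N^\mu(x)$ and $N^\mu(z)=0$. Hence $\mathcal MN^\mu=N^\mu$, and (6) gives $\delta_2=\delta$.

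We also include in the family an MDP $M_0$ in which every state is absorbing and there are no go actions. Its costs are given by (4), with $\psi=\delta$ on $X$ and $\psi=0$ elsewhere. It too has $\delta_2=\delta$, and its response is $b$ at every state of $\mathcal D$.

By (5), a vector that is not useful in $M_R$ receives the same response. By Lemma 1, a fixed vector is useful with probability at most $2^{-\epsilon(1-\alpha)n}\le\epsilon/(K+1)$. By (7), Lemma 2 applies with $L=(1-\epsilon)L_H$ and $\Delta=2\delta+L$. ∎

**Remark 1.** A policy that mixes or switches among lookahead policies of vectors that are not useful never goes either. So Theorem 1 is unchanged if the algorithm may evaluate and output such combinations of the policies it has queried.

**Remark 2.** For the algorithms of [1] started at $V_0=0$, the failure is permanent. By (8), a multiple of $e$ is not useful. Since $\psi$ is constant on the support of each transition, every simulated return from $\mathcal D$ then equals $b$ exactly. The iterates of both algorithms therefore remain multiples of $e$ and converge to $be$. Their limiting error is at least $\delta+(1-\epsilon)L_H$.

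We next let the algorithm choose where to simulate. A *free query* consists of a vector $V$ and any state $i\in\mathcal S$, and its response is $J^{\mu[V]}(i)$.

**Theorem 2.** *Let $H\ge1$ and $n\ge1$, and let Assumption 3 hold. There is a family of deterministic MDPs satisfying Assumptions 1 and 2, with common $\Phi$ and $\mathcal D$, $d\le n+H+1$ and $\|\mathcal M\|\le4/\alpha$, with the following property. Every algorithm that makes $K$ free queries, where*

$$
K+1\le\frac\epsilon2\Big\lfloor\exp\big(\epsilon^2(1-\alpha^H)^2n/16\big)\Big\rfloor,
$$

*has worst-case loss at least $(1-\epsilon)^3L_H$ and worst-case value error at least $(1-\epsilon)^3(\delta+L_H/2)$.*

*Proof.* Put $\rho=\epsilon(1-\alpha^H)/2$ and $|X|=\lfloor\exp(n\rho^2/4)\rfloor$. We may assume $|X|\ge2$. There are vectors $s_x\in\{-1,1\}^n$, $x\in X$, with $|\langle s_x,s_{\tilde x}\rangle|\le\rho n$ whenever $x\ne\tilde x$. Indeed, for random vectors each pair fails with probability at most $2\exp(-n\rho^2/2)$ by Hoeffding's inequality, and there are fewer than $|X|^2/2$ pairs.

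Construct $M_R$ and $M_0$ with $(1-\epsilon)\delta$ in place of $\delta$, taking $R=\{x^*\}$ for a uniformly random $x^*$. The probes are now $o_0,\dots,o_n$. In $M_R$, the probe $o_0$ moves to $x^*$. For $j\ge1$, the probe $o_j$ moves to $x^*$ if $s_{x^*}(j)=1$, and to $z$ otherwise. Let $\mathcal D=\mathcal S\setminus X$, and for $x\in X$ prescribe

$$
(\mathcal MJ)(x)=J(o_0)+\frac{1-\alpha}{\alpha n}\sum_{j=1}^ns_x(j)\big(2J(o_j)-J(o_0)-J(z)\big).
$$

Then $\|\mathcal M\|\le1+4(1-\alpha)/\alpha\le4/\alpha$.

Fix $\mu$ and write $\nu=N^\mu(x^*)\le1/(1-\alpha^H)$. We have $N^\mu=\alpha\nu$ on $Q$, and

$$
(\mathcal MN^\mu)(x)=\alpha\nu+(1-\alpha)\nu\langle s_x,s_{x^*}\rangle/n.
$$

Thus $\|\mathcal MN^\mu-N^\mu\|\le(1-\alpha)\rho\nu$. Since $G\le2\delta/(1-\alpha)$, equation (6) gives $\delta_2\le(1-\epsilon)\delta+2\delta\rho\nu\le\delta$.

A fixed query $(V,i)$ has both properties in condition 2 of Lemma 2 unless $V$ is useful or $i=x^*$. By Lemma 1, these events have total probability at most $2/|X|$. Lemma 2 applies with $L=(1-\epsilon)^2L_H$ and $\Delta=2(1-\epsilon)\delta+L$. ∎

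The MDPs of Theorem 2 have exponentially many states and actions. Our last example is small, and it withstands more informative observations. A *trajectory query* submits $V$ and receives all states, actions and costs along a trajectory of $\mu[V]$ from each state of $\mathcal D$. This permits, for example, temporal difference learning on those trajectories.

**Theorem 3.** *Let $H\ge2$, $n\ge1$ and $B>0$, and let Assumption 3 hold. There is a family of two-action MDPs satisfying Assumptions 1 and 2, with common $\Phi$ and $\mathcal D$, $d=2n+1$, $|\mathcal S|=4n+H-1$ and $\|\mathcal M\|\le3$, with the following property. Suppose that an algorithm makes $K$ trajectory queries, where*

$$
K+1\le\epsilon\exp\big(n\epsilon^2\delta^2/(2B^2)\big),
$$

*and that its submitted vectors and $V_{\rm out}$ have norm at most $B$. Then its worst-case loss is at least $(1-\epsilon)^2\frac H{H+1}L_H$, and its worst-case value error is at least half this amount.*

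*Proof.* The states are $a_j^\pm$ and $x_j^\pm$ for $1\le j\le n$, the corridor states, and $z$. Draw $\sigma\in\{-1,1\}^n$ uniformly. Put $R=\{x_j^{\sigma_j}\}_{j\le n}$ and $Q=\{x_j^{-\sigma_j}\}_{j\le n}$, and define $\psi$ as before.

The states $z$ and $a_j^{-\sigma_j}$ are absorbing. At $a_j^{\sigma_j}$, action 1 stays in place and action 2 is go. The go action leads through the corridor, if there is one, and reaches a uniformly random state of $Q$ after $H-1$ steps. From there the transitions are

$$
x_l^{-\sigma_l}\to x_l^{\sigma_l}\to a_l^{\sigma_l}.
$$

The two actions coincide except at the states $a_j^{\sigma_j}$.

Let $\mathcal D$ consist of $z$ and all the states $a_j^\pm$. Writing $J^\circ=J-J(z)e$, prescribe

$$
(\mathcal MJ)(x_j^\pm)=J(z)+\alpha J^\circ(a_j^\pm)+\alpha^2J^\circ(a_j^\mp),
$$

$$
(\mathcal MJ)(c_h)=J(z)+\frac{\alpha^{H+1-h}}n\sum_{j=1}^n\big(J^\circ(a_j^+)+J^\circ(a_j^-)\big).
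$$

These features do not depend on $\sigma$, and $\|\mathcal M\|\le3$. Since $N^\mu$ vanishes at the absorbing states, the formulas give $\mathcal MN^\mu=N^\mu$ for every $\mu$. So $\delta_2=\delta$ by (6).

Let $\bar v_R$ and $\bar v_Q$ be the means of $V$ on $R$ and $Q$. Going at once has score $-G+\alpha^H(\bar v_R+\delta)$. Waiting once and then going has score $-\alpha G+\alpha^H(\bar v_Q-\delta)$. A useful $V$ therefore satisfies

$$
2\epsilon\delta\le\bar v_Q-\bar v_R=\frac1n\sum_{j=1}^n\sigma_j\big(V(x_j^-)-V(x_j^+)\big).
$$

By Hoeffding's inequality, this has probability at most $\exp(-n\epsilon^2\delta^2/(2B^2))$.

If $V$ is not useful, each trajectory from $\mathcal D$ stays at its initial state, uses action 1 and pays $\frac12$ at every step. The same is true in the MDP $M_0$ whose states are all absorbing with cost $\frac12$, which we add to the family. A policy that always goes earns the bonus once every $H+1$ steps. So Lemma 2 applies with

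$$
L=\Delta=\frac G{1-\alpha^{H+1}}\ge(1-\epsilon)\frac H{H+1}L_H.
$$

This proves both bounds. ∎

## IV. Matching Algorithms

We now allow noise, under the conditions used in [1].

**Assumption 4.** The noise $w_k$ has mean zero given the past and $V_k$, and $\|w_k\|\le C_w$. ⋄

Fix $\xi\in(0,1)$. Suppose that each of $K$ queries is repeated

$$
\big\lceil2C_w^2\|\mathcal M\|^2\xi^{-2}\log(2K|\mathcal D|/\xi)\big\rceil \tag{10}
$$

times, and that $\mathcal M$ is applied to the average response. By the Azuma–Hoeffding inequality and a union bound, all $K$ fits are within $\delta+\xi$ of the true policy values with probability at least $1-\xi$. It therefore suffices to analyze the case in which query $k$ yields a vector $\tilde J_k$ satisfying

$$
\|\tilde J_k-J^{\mu_k}\|\le\delta,\qquad\mu_k:=\mu[V_k]. \tag{11}
$$

For $H\ge2$, ordinary policy iteration suffices. The following loss bound is known [5], [6], and we include its short proof.

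**Proposition 1.** *Let $H\ge2$ and assume (11). Set $V_0=0$ and $V_{k+1}=\tilde J_k$, and output $V_{\rm out}=V_{K-1}$ and $\hat V=\tilde J_{K-1}-\frac12L_He$. With $\eta=\alpha^{H(K-1)}/(1-\alpha)$, the loss is at most $L_H+\eta$ and the value error is at most $\delta+L_H/2+\eta$.*

*Proof.* Put $U=T^{H-1}J^{\mu_k}$. Using (11) twice and then $TJ^{\mu_k}\le J^{\mu_k}$, we get

$$
T_{\mu_{k+1}}U\le T^HV_{k+1}+\alpha^H\delta e\le T^HJ^{\mu_k}+2\alpha^H\delta e\le U+2\alpha^H\delta e.
$$

By (3), $J^{\mu_{k+1}}\le T^HJ^{\mu_k}+2\alpha^H\delta e/(1-\alpha)$. Hence

$$
\|J^{\mu_{k+1}}-J^*\|\le\alpha^H\|J^{\mu_k}-J^*\|+(1-\alpha^H)L_H.
$$

It follows that $0\le J^{\mu_{K-1}}-J^*\le(L_H+\eta)e$. Together with (11), this gives both claims. ∎

For $H=1$, this argument yields only $2\alpha\delta/(1-\alpha)^2$. To reach $L_1$, Algorithm 1 approaches $J^*$ from below. It raises the estimate mainly at the states where the fitted return exceeds it the most. Write $A=|\mathcal A|$, and for $\epsilon\in(0,1)$ set

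$$
\tau=\frac{(1+\alpha)\delta}{1-\alpha},\qquad p=1+\frac{\log A}{\log(1/\alpha)},\qquad\gamma=\frac{\epsilon(1-\alpha)}{2A},
$$

$$
K=\Big\lceil\frac{4A}{\epsilon(1-\alpha)^2}\min\big\{|\mathcal S|,\ (\epsilon(1-\alpha))^{-p}\big\}\Big\rceil. \tag{12}
$$

> **Algorithm 1: Monotone Updates with Greedy Policies**
>
> 1. Set $V_0=0$. For $k=0,\dots,K-1$, perform Steps 2–4.
> 2. Query $V_k$, and set $y_k=(\tilde J_k-V_k-\tau e)_+$.
> 3. If $\|y_k\|\le\epsilon$, stop and output $V_{\rm out}=V_k$ and $\hat V=V_k+\frac\delta{1-\alpha}e$.
> 4. Set $f_k=(y_k/\|y_k\|)^p$ and $V_{k+1}=V_k+\gamma f_k$.
> 5. If the loop ends without stopping, draw $V_{\rm out}$ uniformly from $V_0,\dots,V_{K-1}$, and output it with $\hat V=V_K+\frac\delta{1-\alpha}e$.

The algorithm never observes a Bellman residual, so it cannot check whether a state has been raised too far. The exponent $p$ is chosen to prevent this.

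**Lemma 3.** *Let $H=1$ and assume (11). Every iterate of Algorithm 1 satisfies $V_k\le J^*+\epsilon e$.*

*Proof.* Fix a state $i$, and define

$$
q_k(u)=g(i,u)+\alpha\sum_jP_{ij}(u)V_k(j)-V_k(i),\qquad\Psi_k=\sum_{u\in\mathcal A}\big(\gamma-q_k(u)\big)_+.
$$

We show by induction that $\Psi_k\le2\gamma A$. This holds for $k=0$ because $q_0\ge0$. Since $0\le f_k\le e$,

$$
q_{k+1}(u)-q_k(u)=\gamma\Big(\alpha\sum_jP_{ij}(u)f_k(j)-f_k(i)\Big)\in[-\gamma f_k(i),\,\gamma]. \tag{13}
$$

If every $q_k(u)$ is positive, then every $q_{k+1}(u)$ exceeds $-\gamma$, and $\Psi_{k+1}\le2\gamma A$.

Otherwise the greedy action $u^*=\mu_k(i)$ has $q_k(u^*)\le0$. Put $D=J^{\mu_k}-V_k$. The Bellman equation gives

$$
D(i)=q_k(u^*)+\alpha(P_{\mu_k}D)(i)\le\alpha(P_{\mu_k}D)(i).
$$

By (11), $D\le y_k+(\tau+\delta)e$. Therefore

$$
\tilde J_k(i)-V_k(i)-\tau\le D(i)+\delta-\tau\le\alpha(P_{\mu_k}y_k)(i)+\alpha(\tau+\delta)+\delta-\tau.
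$$

The constants on the right cancel by the choice of $\tau$, so $y_k(i)\le\alpha(P_{\mu_k}y_k)(i)$. Jensen's inequality now yields

$$
\alpha(P_{\mu_k}f_k)(i)\ge\alpha^{1-p}f_k(i)=Af_k(i).
$$

By (13), $q_k(u^*)$ increases by at least $\gamma(A-1)f_k(i)$, and its new value is at most $\gamma$. Its term in $\Psi_k$ therefore decreases by at least $\gamma(A-1)f_k(i)$. Each of the other $A-1$ terms increases by at most $\gamma f_k(i)$. So $\Psi_{k+1}\le\Psi_k$, which completes the induction.

It follows that $q_k(u)\ge-2\gamma A=-\epsilon(1-\alpha)$ for every state and action. Thus $TV_k\ge V_k-\epsilon(1-\alpha)e$, and (3) gives the claim. ∎

**Theorem 4.** *Let $H=1$ and assume (11). Algorithm 1 has loss at most $L_1+2\epsilon$ and value error at most $\delta/(1-\alpha)+\epsilon=\delta+L_1/2+\epsilon$.*

*Proof.* Since $\tau+\delta=2\delta/(1-\alpha)$, Lemma 3 and (11) give

$$
V_k-\epsilon e\le J^*\le J^{\mu_k}\le V_k+y_k+\frac{2\delta}{1-\alpha}e. \tag{14}
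$$

Also $J^{\mu_k}=TV_k+\alpha P_{\mu_k}(J^{\mu_k}-V_k)$ and $TV_k\le J^*+\alpha\epsilon e$. Hence

$$
J^{\mu_k}-J^*\le(L_1+\alpha\epsilon)e+\alpha P_{\mu_k}y_k. \tag{15}
$$

If the algorithm stops in Step 3, both claims follow from (14) and (15).

Suppose it does not stop. By Lemma 3, for every $i$,

$$
\sum_{k<K}f_k(i)=\frac{V_K(i)}\gamma<\frac2{\gamma(1-\alpha)}=\frac{4A}{\epsilon(1-\alpha)^2}=:C.
$$

Each $f_k$ has a component equal to one, so summing over $i$ gives $K<C|\mathcal S|$. By (12), we must then have $K\ge C(\epsilon(1-\alpha))^{-p}$. Moreover, $\|y_k\|\le1/(1-\alpha)$, because $V_k\ge0$ and $\tau\ge\delta$. Consequently,

$$
\frac1K\sum_{k<K}y_k(i)^p\le\frac C{K(1-\alpha)^p}\le\epsilon^p\qquad\text{for all }i. \tag{16}
$$

For each $i$, some $k<K$ thus has $y_k(i)\le\epsilon$. Since $V_k\le V_K$, Lemma 3 and (14) give

$$
-\epsilon\le J^*(i)-V_K(i)\le\epsilon+\frac{2\delta}{1-\alpha}.
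$$

This proves the bound on the value error. Finally, Jensen's inequality and (16) give

$$
\Big(\frac1K\sum_{k<K}(P_{\mu_k}y_k)(i)\Big)^p\le\sum_{u\in\mathcal A}\sum_jP_{ij}(u)\frac1K\sum_{k<K}y_k(j)^p\le A\epsilon^p\le(\epsilon/\alpha)^p.
$$

Averaging (15) over $k$ proves the bound on the loss. ∎

**Corollary 1.** *Fix $\alpha$, $H$, $C_w$ and $\delta$, and let Assumptions 1–4 hold. Consider return-based algorithms whose number of queries is bounded by a polynomial in $|\mathcal D|$, $|\mathcal A|$ and $\|\mathcal M\|$. The infimum of their worst-case losses is $L_H$, and the infimum of their worst-case value errors is $\delta+L_H/2$. Both infima are unchanged if the polynomial may also depend on $|\mathcal S|$.*

*Proof.* For the lower bounds, apply Theorem 1 with $n$ large enough for the given polynomial, and let $\epsilon\to0$.

For the upper bounds, use Proposition 1 or Theorem 4 with $\delta+\xi$ in place of $\delta$. Repeat each query as in (10), and clip $\hat V$ to $[0,1/(1-\alpha)]$. The event that some fit is inaccurate contributes at most $\xi/(1-\alpha)$ to either criterion. For fixed $\alpha$ and $\epsilon$, the quantity $(\epsilon(1-\alpha))^{-p}$ in (12) is polynomial in $A$. Now take $\xi$, $\epsilon$ and $\eta$ arbitrarily small. ∎

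**Remark 3.** With two actions and fixed $\alpha$ and $\epsilon$, Algorithm 1 evaluates a number of policies that depends on neither $d$ nor $|\mathcal S|$. Its iterates have norm at most $2/(1-\alpha)$. For $\alpha$ near one and $\epsilon\le\delta$, Theorem 3 shows that matching its accuracy at depth two, with the same bound on the iterates, takes a number of evaluations exponential in $d$. This holds even if whole trajectories are observed.

**Remark 4.** For $H\ge2$, the restriction on $K$ in Theorem 1 cannot be dropped. The ball of radius $2/(1-\alpha)$ in the range of $\Phi$ contains $\mathcal MJ^*$ and has a $\xi$-net of size at most $(1+4/(\xi(1-\alpha)))^d$. Some point of the net is within $\delta+\xi$ of $J^*$. By the standard bound $\|J^{\mu[V]}-J^*\|\le2\alpha^H\|V-J^*\|/(1-\alpha)$ [6], its policy has loss at most $\Lambda=2\alpha^H(\delta+\xi)/(1-\alpha)$. Query the whole net, take the componentwise minimum of the fits, and subtract $\Lambda e/2$. Under (11), the value error is at most $\delta+\Lambda/2$. Exponentially many queries are thus both necessary and sufficient to remove the factor $1/(1-\alpha^H)$.

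## V. Conclusion

We have found the exact worst-case accuracy obtainable from polynomially many unbiased evaluations of lookahead policies. At any fixed depth $H\ge2$, the quadratic dependence on the horizon in [1] cannot be removed by changing how the returns are fitted or averaged. At depth one it can. Lookahead makes up the difference only at a depth of about $(\ln2)/(1-\alpha)$. Three questions remain open.

- Algorithm 1 uses a number of queries that is either polynomial in all parameters including $|\mathcal S|$, or independent of $|\mathcal S|$ but exponential in the horizon. Can it be made polynomial in $d$ and the horizon, with no dependence on $|\mathcal S|$?
- Theorems 2 and 3 strengthen the observations in two different ways. We do not know the optimal error when the algorithm both chooses its starting states and sees whole trajectories.
- Our policies are deterministic. Randomized lookahead policies, such as softmax policies, would occasionally take the postponed action. It would be useful to know how much randomization restores a linear dependence on the horizon.
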